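\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\p}{\longrightarrow}}

\begin{document}

\title{A short proof of a limit theorem for estimators of \\
in vitro bactericidal potency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bogdanov, Kevei, Szalai and Virok described bacteria under antibiotic
treatment by a Galton--Watson process in which cells die or divide, with
offspring mean $2/(1+\alpha c^\beta)$ at concentration $c$. They estimated
$\alpha$, $\beta$ and the minimal inhibitory concentration (MIC) from $N$
measurements per concentration, made with Gaussian error on populations
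started from $x_0$ cells. We give a short proof that these estimators are
weakly consistent as $x_0,N\to\infty$, and asymptotically normal if
$x_0\to\infty$ first, as in the original argument, or if $N/x_0^2\to0$.
The proof consists of one Taylor estimate and one application of the delta
method, and uses no central limit theorem. We also show that in a
simultaneous limit the condition $N/x_0^2\to0$ is necessary for the stated
joint limit law, and that after a deterministic recentering this law is
valid at all relative rates.
\end{abstract}

\section{Introduction}

The potency of an antibiotic is commonly summarized by its minimal
inhibitory concentration (MIC), the threshold at which a bacterial culture
stops growing. Since the MIC is inferred from noisy measurements on a random
population, one needs the distribution of the estimation error as well as
the estimate.

Bogdanov et al.~\cite{BKSV} treated this problem with a Galton--Watson
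process whose offspring mean at concentration $c>0$ is
\begin{equation}\label{eq:m}
m(c)=\frac{2}{1+\alpha c^\beta},\qquad \alpha,\beta>0.
\end{equation}
The MIC is then the solution $\vartheta=\alpha^{-1/\beta}$ of $m(c)=1$.
Their main result \cite[Proposition 3]{BKSV} gives weak consistency and
asymptotic normality, with explicit variances, for least squares estimators
of $(\alpha,\beta)$ and $\vartheta$, as the initial population size $x_0$
and the number of replicates $N$ tend to infinity. A deterministic
forerunner of the model is due to Liu et al.~\cite{Liu}. Kevei and Szalai
\cite{KS} adapted the stochastic model to colony counting; see also the
thesis of Szalai \cite{Szalai}.

The proof in \cite{BKSV} finds the expected population size from the powers
of the mean matrix of a two-type process.\footnote{Our numbering and
comparisons refer to the arXiv version of \cite{BKSV}. We have not examined
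the proofs in the journal version or in \cite{Szalai}, and we claim no
novelty for taking the two limits in succession.}
It invokes the central limit theorem in $x_0$, expands the logarithm of the
population size, and invokes the central limit theorem again in $N$. The
error is then carried through five further linearizations, ending with
those for $\alpha$ and $\vartheta$.

Here we reach the result more directly. The expected population size is
found by counting divisions. Neither central limit theorem is needed: the
averaged measurement error is exactly Gaussian, and the branching process
contributes a remainder, whose mean and variance we bound. Finally, the
three estimators form a single smooth function of the averaged
measurements, so one derivative gives all the variances.

The statement in \cite{BKSV} does not specify how $x_0$ and $N$ are related.
Its proof lets $x_0\to\infty$ in each measurement before averaging, and thus
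treats the iterated limit. Proposition \ref{prop:main} below covers that
limit, and also every simultaneous limit with $N/x_0^2\to0$. By Proposition
\ref{prop:rate}, the asserted limit law for the estimator of
$(\alpha,\beta)$ is false in every other simultaneous limit. Consistency
holds at all relative rates.

The model, the estimators, the variance formulas and the use of
linearization come from \cite{BKSV}. Separating the bias and the variance of
an average of functions of sample means is standard in nested simulation,
see Gordy and Juneja \cite{GJ}. In that setting Hong and Juneja obtained a
bias of the order of the reciprocal inner sample size, and the analogue of
$N/x_0^2\to0$ occurs in a limit theorem of Mazo for sensitivity indices.
Both results are described by Kouye and Mazo \cite[Sections 2 and 3]{KM}.
We prove the bounds that we need directly.

Section \ref{sect:model} describes the population, and Section
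\ref{sect:single} the measurements. The main result is stated in Section
\ref{sect:main}, and the relative size of $N$ and $x_0$ is discussed in
Section \ref{sect:rate}. The Appendix contains the proofs.

\section{The branching model}\label{sect:model}

Fix the number of generations $n\geq1$ and an offspring mean $m\in(0,2)$.
The population starts from $x_0$ living cells. In each generation the living
cells independently divide into two with probability $m/2$, and die
otherwise. This is the offspring law assumed in
\cite[Proposition 3]{BKSV}.

Let $X_r$ be the number of living cells in generation $r$, so that
$\E X_r=m\,\E X_{r-1}=x_0m^r$. Let $Z_{n,x_0}$ be the number of cells,
living or dead, after $n$ generations. A death leaves this total unchanged,
a division raises it by one, and step $r$ contains $X_r/2$ divisions. Hence
$Z_{n,x_0}=x_0+(X_1+\ldots+X_n)/2$, and $W=Z_{n,x_0}/x_0$ has mean
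\[
\mu_n(m)=1+\frac{m+m^2+\ldots+m^n}{2}.
\]
This polynomial has positive derivative on $(0,2)$, and maps $(0,2)$ onto
$(1,2^n)$.

The variable $Z_{n,1}$ lies in $[1,2^n]$ and takes both extreme values with
positive probability, so $s^2=\Var(Z_{n,1})\in(0,\infty)$. The following
lemma is all that we need about the branching process.

\begin{lemma}\label{lemma:log}
For every $x_0\geq1$,
\[
\Var(\log W)\leq\frac{s^2}{x_0},\qquad
4^{-n}\frac{s^2}{2x_0}\leq\log\mu_n(m)-\E\log W\leq\frac{s^2}{2x_0}.
\]
\end{lemma}

\section{Estimation at a single concentration}\label{sect:single}

At concentration $c$ one grows $N$ independent populations with $m=m(c)$.
Quantitative PCR returns the values
\[
C_j=a-\log_2Z_{n,x_0}^{(j)}+\varepsilon_j,\qquad j=1,\ldots,N.
\]
The errors $\varepsilon_j$ are independent
$\mathcal N(0,\sigma_\varepsilon^2)$ variables, $\sigma_\varepsilon>0$, and
are independent of the populations. As in \cite[Proposition 3]{BKSV}, the
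constants $a$ and $n$ are treated as known. The estimators of
$y=\log_2\mu_n(m)$ and of $m$ are
\[
\widehat y=a-\log_2x_0-\frac1N\sum_{j=1}^NC_j,\qquad
\widehat m=\mu_n^{-1}\big(2^{\widehat y}\big),
\]
the latter being used when $0<\widehat y<n$.

Write $W^{(j)}=Z_{n,x_0}^{(j)}/x_0$. Substituting for $C_j$ gives the
identity
\begin{equation}\label{eq:dec}
\widehat y=y-b+\frac{\sigma_\varepsilon\zeta+R}{\sqrt N},
\end{equation}
where $b=y-\E\log_2W$ is deterministic, and
\[
\zeta=-\frac{1}{\sigma_\varepsilon\sqrt N}\sum_{j=1}^N\varepsilon_j,\qquad
R=\frac1{\sqrt N}\sum_{j=1}^N\big(\log_2W^{(j)}-\E\log_2W\big).
\]
The variable $\zeta$ is standard normal for every $N$, and
$\E R^2=\Var(\log_2W)$ by independence. So Lemma \ref{lemma:log} gives,
uniformly in $N$,
\begin{equation}\label{eq:small}
\E R^2=O(1/x_0),\qquad b\asymp1/x_0.
\end{equation}
Here $\asymp$ means that the ratio of the two sides lies between two
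positive constants for all large $x_0$.

\section{Estimation of the parameters and of the MIC}\label{sect:main}

Suppose that the experiment is carried out independently at $K\geq2$ fixed
concentrations $0<c_1<\ldots<c_K$. An index $i$ refers to the concentration
$c_i$; for instance $m_i=m(c_i)$. From now on $\widehat y,y,b,\zeta,R$
denote the corresponding vectors in $\R^K$. Then \eqref{eq:dec} holds as a
vector identity, and $\zeta$ is a standard normal vector.

Put $\ell_i=\log c_i$, $L_1=\sum_i\ell_i$, $L_2=\sum_i\ell_i^2$, and
\[
u_i=\frac{L_2-L_1\ell_i}{KL_2-L_1^2},\qquad
v_i=\frac{K\ell_i-L_1}{KL_2-L_1^2}.
\]
The denominator equals $\sum_{i<j}(\ell_i-\ell_j)^2>0$. These are the least
squares weights for the intercept and the slope of a line, and
\begin{equation}\label{eq:weights}
\sum_iu_i=\sum_iv_i\ell_i=1,\qquad \sum_iu_i\ell_i=\sum_iv_i=0.
\end{equation}
By \eqref{eq:m}, $\log(2/m_i-1)=\log\alpha+\beta\ell_i$. The estimators of
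\cite{BKSV} fit this line to the values $f_i=\log(2/\widehat m_i-1)$:
\[
\widehat\alpha=\exp\Big(\sum_iu_if_i\Big),\qquad
\widehat\beta=\sum_iv_if_i,\qquad
\widehat\vartheta=\widehat\alpha^{-1/\widehat\beta}.
\]
Let $\tau=(\alpha,\beta,\vartheta)^\top$ and
$\widehat\tau=(\widehat\alpha,\widehat\beta,\widehat\vartheta)^\top$. If
$\widehat y\notin(0,n)^K$ or $\widehat\beta=0$, the formulas do not define
$\widehat\tau$, and we give it an arbitrary fixed value. Finally, set
\[
k_i=-\frac{2}{m_i(2-m_i)}\,
\frac{\sigma_\varepsilon\mu_n(m_i)\log2}{\mu_n'(m_i)},\qquad
w_i=\Big(\alpha u_i,\ v_i,\
-\frac{\vartheta}{\beta}\Big(u_i-\frac{\log\alpha}{\beta}v_i\Big)\Big)^\top.
\]

\begin{proposition}\label{prop:main}
In the model above, $\widehat\tau\toP\tau$ as $x_0,N\to\infty$ at any
relative rate. If $x_0,N\to\infty$ with $N/x_0^2\to0$, or if first
$x_0\to\infty$ and then $N\to\infty$, then
\begin{equation}\label{eq:main}
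\sqrt N(\widehat\tau-\tau)\tod\mathcal N(0,\Sigma),\qquad
\Sigma=\sum_{i=1}^Kk_i^2\,w_iw_i^\top.
\end{equation}
\end{proposition}

Among the entries of $\Sigma$ are
\begin{gather*}
\sigma_\alpha^2=\alpha^2\sum_ik_i^2u_i^2,\qquad
\sigma_{\alpha\beta}=\alpha\sum_ik_i^2u_iv_i,\qquad
\sigma_\beta^2=\sum_ik_i^2v_i^2,\\
\sigma_\vartheta^2=\frac{\vartheta^2}{\beta^2}
\sum_ik_i^2\Big(u_i-\frac{\log\alpha}{\beta}v_i\Big)^2.
\end{gather*}
These are the four formulas of \cite[Proposition 3]{BKSV}, the last one
written so that it also makes sense at $\alpha=1$.

\section{The dependence of the limit on the initial population}
\label{sect:rate}

Replication reduces the random terms in \eqref{eq:dec}, but not the bias
$b$. The next statement shows that this bias is the only obstacle to
\eqref{eq:main}, and that it cannot cancel between concentrations. It is not
used in the proof of Proposition \ref{prop:main}.

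\begin{proposition}\label{prop:rate}
In the same model there are deterministic vectors
$\tau_{x_0}=\tau+O(1/x_0)$ such that
\begin{equation}\label{eq:recenter}
\sqrt N(\widehat\tau-\tau_{x_0})\tod\mathcal N(0,\Sigma)
\end{equation}
along every sequence with $x_0,N\to\infty$. If $N/x_0^2\not\to0$ along such
a sequence, then $\sqrt N(\widehat\alpha-\alpha,\widehat\beta-\beta)$ does
not converge in distribution to a centered normal vector.
\end{proposition}

For example, \eqref{eq:main} fails for $N=x_0^2$, whatever the parameters
and the concentrations. The experiments in \cite{BKSV}, with $N=3$ and
$x_0=10^4$, are far from this regime.

\section{Conclusion}

In the die-or-divide model with a fixed number of generations, the normal
limit of the estimators comes entirely from the Gaussian measurement error.
The branching process determines the curve $\mu_n$, and its fluctuations
need only be bounded. This reduces the main result of \cite{BKSV} to the
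identity \eqref{eq:dec} and one derivative. The same identity shows that a
simultaneous limit satisfies \eqref{eq:main} exactly when $N/x_0^2\to0$.

\section*{Appendix}

Besides Slutsky's lemma and the continuous mapping theorem, we use the delta
method \cite[Theorem 3.1]{vdV}: if $F$ is differentiable at $y$ and
$\sqrt N(T-y)\tod G$ along a sequence of random vectors $T$ with
$N\to\infty$, then $\sqrt N(F(T)-F(y))\tod F'(y)G$.

\begin{proof}[Proof of Lemma \ref{lemma:log}]
Write $\mu=\mu_n(m)$. Since $W$ is the average of $x_0$ independent copies
of $Z_{n,1}$, we have $W\in[1,2^n]$ and $\E(W-\mu)^2=s^2/x_0$. The logarithm
is $1$-Lipschitz on $[1,2^n]$, so
\[
\Var(\log W)\leq\E(\log W-\log\mu)^2\leq s^2/x_0.
\]
Its second derivative lies between $-1$ and $-4^{-n}$ there, so by Taylor's
formula
\[
4^{-n}\frac{(W-\mu)^2}{2}\leq\log\mu-\log W+\frac{W-\mu}{\mu}
\leq\frac{(W-\mu)^2}{2}.
\]
Now take expectations.
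\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The function $g(t)=\log_2\mu_n(2/(1+e^t))$ maps $\R$ onto $(0,n)$, and with
$m=2/(1+e^t)$,
\[
g'(t)=-\frac{m(2-m)}{2}\,\frac{\mu_n'(m)}{\mu_n(m)\log2}<0.
\]
Thus $g$ has a smooth inverse $h$, and by the definitions
\[
h(\widehat y_i)=f_i,\qquad h(y_i)=\log\alpha+\beta\ell_i,\qquad
\sigma_\varepsilon h'(y_i)=k_i.
\]
Therefore $\widehat\tau=F(\widehat y)$, where
\[
F(z)=\big(e^{A},\,B,\,e^{-A/B}\big)^\top,\qquad
A=\sum_iu_ih(z_i),\quad B=\sum_iv_ih(z_i),
\]
and $F$ takes the agreed fixed value where this is undefined. At $z=y$,
\eqref{eq:weights} gives $A=\log\alpha$ and $B=\beta>0$. Hence $F$ is smooth
near $y$, $F(y)=\tau$, and by the chain rule
\begin{equation}\label{eq:der}
\partial_iF(y)=h'(y_i)\,w_i.
\end{equation}

Let $x_0,N\to\infty$. By \eqref{eq:dec} and \eqref{eq:small},
$\widehat y\toP y$, and so $\widehat\tau\toP\tau$. If also $N/x_0^2\to0$,
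the same two formulas give
$\sqrt N(\widehat y-y)=\sigma_\varepsilon\zeta+o_\p(1)$. The delta method
then yields
\[
\sqrt N(\widehat\tau-\tau)\tod\sigma_\varepsilon F'(y)\zeta
=\sum_ik_i\zeta_iw_i,
\]
which is \eqref{eq:main}.

For the iterated limit, note that $F$ is continuous outside the boundary of
$(0,n)^K$ and the hypersurface $\{B=0\}$, both Lebesgue null sets. So for
fixed $N$, \eqref{eq:dec} and \eqref{eq:small} give
$\widehat\tau\tod F(y+\sigma_\varepsilon\zeta/\sqrt N)$ as $x_0\to\infty$.
The preceding paragraph now applies with $b=R=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Put $\tau_{x_0}=F(y-b)$. Since $\widehat y\toP y$, $y-b\to y$, and $F'$ is
continuous near $y$, \eqref{eq:dec} gives
\[
\sqrt N(\widehat\tau-\tau_{x_0})
=\big(F'(y)+o_\p(1)\big)(\sigma_\varepsilon\zeta+R).
\]
As $R\toP0$, this proves \eqref{eq:recenter}. By \eqref{eq:small} and
\eqref{eq:der},
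\[
\tau_{x_0}-\tau=\sum_ib_i\,|h'(y_i)|\,w_i+o(1/x_0)=O(1/x_0).
\]
The vector $d=(K/\alpha,L_1,0)^\top$ satisfies $d^\top w_i=Ku_i+L_1v_i=1$
for every $i$. Hence
\[
d^\top(\tau_{x_0}-\tau)=\sum_ib_i\,|h'(y_i)|+o(1/x_0)\asymp1/x_0.
\]
If $N/x_0^2\not\to0$, then $\sqrt N\,d^\top(\tau_{x_0}-\tau)$ tends to some
$\lambda\in(0,\infty]$ along a subsequence. By \eqref{eq:recenter}, along
this subsequence
\[
\sqrt N\,d^\top(\widehat\tau-\tau)
=\frac K\alpha\sqrt N(\widehat\alpha-\alpha)
+L_1\sqrt N(\widehat\beta-\beta)
\]
converges in distribution to $\mathcal N(\lambda,\sum_ik_i^2)$ if
$\lambda<\infty$, and to $+\infty$ in probability otherwise. Either case
excludes a centered normal limit for
$\sqrt N(\widehat\alpha-\alpha,\widehat\beta-\beta)$.
\end{proof}

\end{document}
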